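# Logarithmically small critical coupling for pinwheel crystallization in many-mode amplitude equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how weak the coupling to ocular dominance (OD) can be and still save pinwheels from annihilation in the model of Reichl, Löwel and Wolf. We treat its amplitude equations with a fixed hexagonal OD map, Gaussian initial amplitudes, and $n$ pairs of critical modes, three aligned with the OD map and the rest in random directions. We prove that almost surely, for large $n$, every effective coupling between $c_2/\log n$ and a small constant leads to a rhombic pinwheel crystal, although stripes have lower energy. Every coupling between $n^{-1/2}$ and $c_1/\log n$ leads to a map without pinwheels. In this setting the critical coupling is therefore of exact order $1/\log n$.

---

Neurons in the primary visual cortex of many mammals are grouped into columns of common orientation preference (OP), which wind around point defects called pinwheels. Pinwheels appear in large numbers when the OP map grows out of a random unselective state, but in many developmental models they later annihilate and leave stripes [1]. Their loss can be prevented by long-range interactions [2,3] or by the map of visual space [4].

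Reichl, Löwel and Wolf [5] identified a further mechanism, the interaction with a patchy OD map. In their amplitude equations for three pairs of modes, a hexagonal pinwheel crystal becomes stable at an effective coupling $\epsilon\mathcal B^4\approx0.042$ and is the ground state above about $0.12$. A rhombic crystal is stable down to zero coupling but is never the ground state. In their simulations, random initial maps mostly ended as stripes without coupling, had mixed fates at weak coupling, and stayed pinwheel-rich at strong coupling. Later work computed phase diagrams for other interaction energies [6] and followed the kinetics numerically [7]. Stability and energy do not tell which attractor a random initial map reaches, however, and we know of no analytical answer for this model.

Here we answer this question at weak coupling, for amplitude equations with many randomly directed modes and a fixed hexagonal OD map. The coupling needed for pinwheels to prevail tends to zero as the number of modes grows, and we bound it from above and below by the same order. The many-mode description follows [2,3]. The use of logarithmic passage times near successive saddles is familiar from randomly perturbed flows [8].

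The OP map is a complex field $z(\mathbf x)$ whose zeros are the pinwheels, and the OD map is a real field $o(\mathbf x)$. With the column spacing set to $\Lambda=2\pi$, the OP dynamics of [5] is

$$\partial_tz=[r-(1+\Delta)^2]z-|z|^2z-\epsilon\frac{\delta T}{\delta\bar z},\qquad T=|\nabla z\cdot\nabla o|^4. \tag{1}$$

As in the analytical part of [5], the backreaction is neglected and $o$ is the hexagonal pattern produced by a contralateral bias:

$$o=\text{const}-2\mathcal Bf,\qquad f=\cos\theta_1+\cos\theta_2+\cos\theta_3 .$$

Here $\theta_j=k_j\cdot\mathbf x$, $k_j=(\cos\alpha_j,\sin\alpha_j)$ and $k_1+k_2+k_3=0$. We add independent, uniformly distributed directions $\alpha_4,\alpha_5,\dots$. Measuring $z$ in units of $\sqrt r$ and time in units of $1/r$, we write

$$z=\sqrt2\sum_{j=1}^n(a_j\cos\theta_j+b_j\sin\theta_j).$$

We regard $a_j,b_j\in\mathbb C$ as the columns of a real $2\times2$ matrix $Z_j$. The amplitude equations are

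$$\dot Z_j=-\frac12\frac{\partial E}{\partial Z_j},\qquad E=\Big\langle-|z|^2+\tfrac12|z|^4+32g\,|\nabla f\cdot\nabla z|^4\Big\rangle,\qquad g=\tfrac12\epsilon\mathcal B^4, \tag{2}$$

where brackets denote the spatial mean. The case $n=3$ is the one studied in [5]. The initial condition is $Z_j(0)=\sigma n^{-1/2}G_j$, where $\sigma>0$ is fixed and the entries of the $G_j$ are independent standard Gaussians, independent of the directions.

**Theorem.** *For almost every sequence $(\alpha_j,G_j)$ there are positive constants $c_1,c_2,g_0,n_0$ such that the solution of (2) has the following properties for $n\ge n_0$.*

*(a) If $c_2/\log n\le g\le g_0$, then at all sufficiently late times the zeros of $z$ are simple and their density is exactly $2\sqrt3$ per $\Lambda^2$. After a relabeling of $k_1,k_2,k_3$, the map at each such time is uniformly within $1/10$ of a rhombic crystal*

$$\sqrt{4/5}\;e^{i\beta_0}\,[\sin(\theta_1+\beta_1)\pm i\sin(\theta_2+\beta_2)]. \tag{3}$$

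*(b) If $n^{-1/2}\le g\le c_1/\log n$, then at all sufficiently late times $z$ has no zeros.*

Define the critical coupling $g_c(n)$ as the infimum of those $g$ for which every coupling in $[g,g_0]$ leads to the crystal. The theorem gives, for large $n$,

$$c_1/\log n\le g_c(n)\le c_2/\log n .$$

The proof follows the trajectory through a race. The pairs $j\ge4$ saturate into a featureless *background*. The three pairs aligned with the OD map grow out of it, and one of them condenses into a standing wave. This produces an intermediate state that we call the *plateau*. It can be left in two ways. A second standing wave condenses after a time of order $1/g$ and completes the crystal. Alternatively, the first standing wave turns into stripes, which takes a time of order $\log n$.

It suffices to consider a sequence $n\to\infty$, $g\to0$ with $g\ge n^{-1/2}$, along which $g\log n$ tends to $\infty$ in case (a) and to $0$ in case (b), and to prove the conclusion on a subsequence. We pass to subsequences freely. Constants $c,C$ may depend on $\sigma$ and the realization, but not on $n$, $g$ or $j$. Almost surely:

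- the vectors $k_1,k_2,k_4,k_5,\dots$ are rationally independent;
- $\max_{j\le n}|G_j|^2=O(\log n)$;
- $n^{-1}\sum_jG_jG_j^T\delta_{k_j}$ converges weakly to $2I$ times the uniform distribution.

We first write out (2). Put

$$Q_j=Z_jZ_j^T,\quad p_j=\operatorname{tr}Q_j,\quad Q=\sum_jQ_j,\quad S=\sum_{j\ge4}Q_j,\quad \mu=\max_{j\ge4}p_j,$$

$$\Phi(X)=(\operatorname{tr}X)I+2X,\qquad q(X)=\operatorname{tr}(X\Phi(X)),\qquad H=I-\Phi(Q).$$

With $h_k=k\cdot\nabla f$ and $h_j=h_{k_j}$, put

$$\varphi_j=-\sqrt2h_j\sin\theta_j,\quad\psi_j=\sqrt2h_j\cos\theta_j,\quad W=\sum_{j\le3}(\varphi_ja_j+\psi_jb_j),\quad M=\sum_{j\ge4}h_j^2Q_j .$$

In spatial means the phases $\theta_1,\theta_2,\theta_4,\dots,\theta_n$ are independent and uniform. Hence

$$\langle|z|^4\rangle=q(Q)-\tfrac12\sum_jq(Q_j),$$

$$\langle|\nabla f\cdot\nabla z|^4\rangle=\Big\langle|W|^4+2W\cdot\Phi(M)W+q(M)-\tfrac12\sum_{j\ge4}h_j^4q(Q_j)\Big\rangle .$$

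Differentiation gives

$$\dot Z_j=[H+\tfrac12\Phi(Q_j)]Z_j-64gF_j,\qquad
F_j=\begin{cases}\big\langle(|W|^2+\Phi(M))\,W\,(\varphi_j,\psi_j)\big\rangle,&j\le3,\\[2pt]
\big\langle h_j^2\,\Phi(WW^T+M-\tfrac12h_j^2Q_j)\big\rangle Z_j,&j\ge4.\end{cases} \tag{4}$$

Since $E$ decreases, $Q$ stays bounded. Write $a=(a_1,a_2,a_3)$. Under $\mathbf x\to-\mathbf x$ the functions $\varphi_j$ and $M$ are even and $\psi_j$ is odd. The coupling term in the equation for $a$ is therefore $O(g|a|)$. In particular, $|a|$ and $\mu$ grow at most at a bounded exponential rate.

We need the following means, in which $i,j\le3$ and $k,k'$ are unit vectors with angles $\alpha,\alpha'$:

$$\langle h_k^2h_{k'}^2\rangle=\tfrac{27}{64}[2+\cos2(\alpha-\alpha')],\quad\langle\psi_j^2h_k^2\rangle=\frac{27+58(k\cdot k_j)^2}{128},\quad\langle\psi_1^2\psi_2^2\rangle=\frac{41}{256}, \tag{5}$$

$$32\langle|\nabla f|^2\psi_i\psi_j\rangle=25\delta_{ij}+3,\qquad32\langle|\nabla f|^2\varphi_i\varphi_j\rangle=29\delta_{ij}+51. \tag{6}$$

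To verify them, let $s_j=\sin\theta_j$. The components of $\nabla f$ along and across $k_1$ are $-s_1+\frac12(s_2+s_3)$ and $\pm\frac{\sqrt3}2(s_2-s_3)$. A monomial of even degree in the $s_j$ has zero mean unless all exponents are even. Any two of the three phases are independent, and

$$\langle s_1^2s_2^2s_3^2\rangle=\tfrac3{32},\qquad\langle s_1^2s_2^2s_3^4\rangle=\tfrac1{16},\qquad\langle s_1s_2s_3^2\cos\theta_1\cos\theta_2\rangle=\tfrac1{32}.$$

The off-diagonal entries in (6) come from the part $\frac14s_1s_2(7s_1^2+7s_2^2+6s_3^2)$ of $|\nabla f|^2h_1h_2$. The last mean in (5) comes from the part $4s_1^4+4s_2^4+s_3^4+33s_1^2s_2^2-3(s_1^2+s_2^2)s_3^2$ of $16h_1^2h_2^2$.

Next we identify the states between which the trajectory moves. Suppose that at some time all pairs outside $\mathcal J=\{1\}$ or $\mathcal J=\{1,2\}$ have uniformly $p_j=o(1)$. On bounded intervals after that time, (4) converges to the *limit flow*

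$$\dot Z_j=[H+\tfrac12\Phi(Q_j)]Z_j\quad(j\in\mathcal J),\qquad\dot S=HS+SH, \tag{7}$$

with $Q=S+\sum_{\mathcal J}Q_j$. The energy converges to $E_\infty=-\operatorname{tr}Q+\frac12q(Q)-\frac14\sum_{\mathcal J}q(Q_j)$. This function decreases strictly along nonstationary solutions of (7), so every solution approaches a connected set of stationary states.

**Lemma 1.** *For $\mathcal J=\{1\}$, the only stationary states of (7) with $\det Z_1\ne0$ are the stripes $Q_1=I/2$, $S=0$. If $\det Z_j=0$ for all $j\in\mathcal J$, the only stationary states with $E_\infty\le-5/14$ are the crystals (3), with $E_\infty=-2/5$, and the plateau states, with $E_\infty=-5/14$. A plateau state has exactly one nonzero pair, and*

$$Q_j=\tfrac47\,ee^T,\qquad S=\tfrac17\,e_\perp e_\perp^T$$

*for an orthonormal frame $e,e_\perp$.*

*Proof.* A stationary state has $HS=0$ and, by homogeneity, $E_\infty=-\frac12\operatorname{tr}Q$. If $\det Z_1\neq0$, then $H=-\frac12\Phi(Q_1)$ is invertible, so $S=0$ and $Q_1=I/2$.

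If $Z_j$ has rank one, its range is an eigenline of $H$ with eigenvalue $-\frac32p_j$. Two nonparallel ranges are thus perpendicular unless $H$ is scalar. In that case $Q$ is scalar and $S=0$, and they are again perpendicular. The remaining equations are linear and give:

| Nonzero pairs | $\operatorname{tr}Q$ if $S=0$ | $\operatorname{tr}Q$ if $S\ne0$ |
|---|---|---|
| none | $0$ | $1/3$, or $1/2$ with $S=I/4$ |
| one | $2/3$ | $5/7$ (plateau) |
| two, parallel | $4/9$ | $13/23$ |
| two, perpendicular | $4/5$ (crystal) | no solution |

This proves the lemma. ∎

**Lemma 2.** *For small $g$, uniformly in $n$, a solution of (2) that comes sufficiently close to the crystals (3), in the Euclidean norm of the amplitudes, satisfies the conclusion of (a). One that comes sufficiently close to the stripes on pair 1 satisfies the conclusion of (b).*

*Proof.* Let $E_0$ be the energy at $g=0$. Put $P=\sum p_j$ and $\varsigma_j=a_j^2+b_j^2\in\mathbb C$, and write $|\varsigma_j|=p_j-\delta_j$ with $\delta_j\ge0$. Then

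$$E_0=-P+P^2+\tfrac12\Big|\sum\varsigma_j\Big|^2-\tfrac12\sum\big(p_j^2+\tfrac12|\varsigma_j|^2\big).$$

On pair 1 alone this is minimized exactly by the stripes. On pairs 1 and 2, near the crystals,

$$E_0\ge-P+\tfrac58P^2+\tfrac18(p_1-p_2)^2+\tfrac1{10}(\delta_1+\delta_2),$$

and the value $-2/5$ also requires $\varsigma_2=-\varsigma_1$. So the crystals are the only local minimizers there.

At the two sets $H$ equals $-I$ and $-\frac35I$. Adding a small total power $P'$ in other pairs therefore raises $E_0$ by at least $P'/2$. Each set is thus surrounded, at every small radius, by an energy barrier independent of $n$. For small $g$ this barrier traps the solution.

Inside the barrier the background decays exponentially by (4). Eventually $z$ is therefore close to a stripe or a crystal in $C^1(\mathbb R^2)$. Stripes have $|z|=1$. The zeros of (3) are nondegenerate and have density $4\sin(2\pi/3)=2\sqrt3$. A sufficiently $C^1$-close field has exactly one zero near each of them and no others. ∎

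We now follow the solution from $t=0$. The first step is to show that all background modes undergo nearly the same linear transformation. Put $p=p_1+p_2+p_3$ and $D=\sum_{j\ge4}e^{2i\alpha_j}Q_j$. Define a matrix $R$ and a scalar $\kappa$ by

$$\dot R=LR,\quad L=H-54g\Phi(S),\quad R(0)=\sqrt8\,\sigma I,$$

$$\dot\kappa=2\kappa-8(1+54g)\kappa^2,\quad\kappa(0)=2\sigma^2 .$$

**Lemma 3.** *Let $\eta>0$ be small, depending only on $\sigma$. Suppose that $t_*\le g^{-1}\log n$, that $p\le\eta$ on $[0,t_*]$, and that $\int_0^{t_*}p\,dt\le g^{-1/2}$. Then on $[0,t_*]$, uniformly in $j\ge4$,*

$$Z_j=R\,(I+o(1))\frac{G_j}{\sqrt{8n}},\qquad RR^T=4\kappa\big(I+O(\max p)+o(1)\big),$$

*and $g\int_0^{t_*}(|S-\kappa I|+|D|)\,dt=o(1)$.*

*Proof.* By (4) and (5),

$$\dot Z_j=\big[L-27g\,\Phi(\operatorname{Re}(e^{-2i\alpha_j}D))+O(gp+\mu)\big]Z_j. \tag{8}$$

Write $Z_j=RY_jG_j/\sqrt{8n}$, where $RY_j$ solves the linear equation (8) and $Y_j(0)=I$. Consider the maximal interval on which all $|Y_j-I|\le\eta$. There $S=R(\frac14I+O(\eta))R^T$. Hence $R$ is bounded, $\mu=O(\log n/n)$, and $\sum_{j\ge4}e^{4i\alpha_j}Q_j=O(\eta)$. Summation gives

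$$\dot S=2S-2(1+54g)\Phi(S)S+O(p+g|D|+\mu).$$

The unperturbed solution $\kappa I$ converges exponentially to an equilibrium at which the linearization is $-\Phi/2\le-1$. Therefore

$$|S-\kappa I|\le o(1)e^{-t/2}+C\int_0^te^{-(t-t')/2}(p+g|D|+\mu)\,dt'. \tag{9}$$

In particular, $R$ is $2\sqrt\kappa$ times a rotation, up to $O(\eta)$. For $\hat D=R^{-1}DR^{-T}$, equation (8) then gives

$$\frac{d\hat D}{dt}=-27g\kappa\,\Phi(\hat D)+O(\eta g|\hat D|+gp+\mu).$$

Thus $d|\hat D|/dt\le-cg|\hat D|+C(gp+\mu)$, and

$$g\int|D|\,dt\le C\Big(|D(0)|+\sqrt g+\frac{\log^2n}{ng}\Big)=o(1).$$

By (8) this gives $Y_j=I+o(1)$, so the interval is all of $[0,t_*]$. The other claims follow from (9). ∎

Removing the common transformation isolates the dynamics of the three aligned pairs. For $j\le3$ put

$$(x_j,y_j)=\sqrt{3/(2g)}\;R^{-1}(a_j,b_j),\qquad d\tau=4g\kappa\,dt .$$

Since $M=\frac12|\nabla f|^2S+O(|D|)$, equations (4) and (6) give, with a prime for $d/d\tau$,

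$$\begin{aligned}y_j'&=29y_j-3(y_1+y_2+y_3)+\tfrac13\Phi(x_jx_j^T+y_jy_j^T)y_j,\\
x_j'&=25x_j-51(x_1+x_2+x_3)+\tfrac13\Phi(x_jx_j^T+y_jy_j^T)x_j,\end{aligned} \tag{10}$$

up to two kinds of error. The cubic terms carry a relative error $O(\max p)+o(1)$. There are also terms $O(\omega(|x|+|y|))$ in the first line and $O(\omega|x|)$ in the second, where $\omega=p+|D|+|S-\kappa I|$ is bounded and $\int\omega\,d\tau=o(1)$.

Initially $(x_j,y_j)=s_0G_j$ with $s_0=\sqrt{3/(16ng)}\le n^{-1/4}$. The fastest growing triples are those with zero sum. Their rate is $29$ for $y$ and $25$ for $x$. Let $\zeta$ and $\xi$ be the projections onto zero-sum triples of the first and second columns of $(G_1,G_2,G_3)$. They are independent Gaussian vectors. Shift $\tau$ so that $e^{29\tau}=s_0$ at $t=0$, and put $\nu=s_0^{4/29}$, so that

$$cn^{-2/29}\le\nu\le n^{-1/29}.$$

While $|x|+|y|=O(e^{29\tau})$, the coefficients of the cubic and error terms have integral $O(e^{58\tau})+o(1)$. For fixed, sufficiently negative $\tau$, Duhamel's formula and Gronwall's inequality therefore give

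$$y=e^{29\tau}\big(\xi+O(e^{58\tau})+o(1)\big),\qquad x=\nu e^{25\tau}\big(\zeta+O(e^{58\tau})+o(1)\big). \tag{11}$$

Consequently $(x/\nu,y)$ converges to the solution $(\bar x,\bar y)$ of (10) with $x_jx_j^T$ omitted and with the asymptotics (11). This solution is unique by Gronwall's inequality. The convergence is uniform on compact subintervals of its lifespan. The hypotheses of Lemma 3 hold there, because $\int p\,dt\le C\int(|x|^2+|y|^2)\,d\tau$ and the elapsed $\tau$-time is at most $\frac1{58}\log n+O(1)$.

Almost surely $\xi_1\times\xi_2\ne0$, and after relabeling $|\xi_1|>|\xi_2|>|\xi_3|$. The next lemma shows that the competition has no ties. The superscript $\perp$ denotes the component perpendicular to $\bar y_1$.

**Lemma 4.** *(i) The modulus $|\bar y_1|$ increases and blows up at a finite time. At that time $\bar y_2$, $\bar y_3$ and the direction of $\bar y_1$ have limits, and $\lim|\bar y_2^\perp|>\lim|\bar y_3^\perp|$.*

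*(ii) Define $\tau_K$ by $|\bar y_1(\tau_K)|^2=K$. For $K\ge1$ we have $|\bar x(\tau_K)|\le C\sqrt K$. Almost surely there are arbitrarily large $K$ with $|\bar x_1^\perp(\tau_K)|\ge K^{-1/4}$.*

*Proof.* We drop the bars and write $P_j=|y_j|^2$.

(i) Let $X_1=y_2\times y_3$, and define $X_2,X_3$ cyclically. For $\{i,j,l\}=\{1,2,3\}$,

$$X_l'=(52+P_i+P_j)X_l+3(X_i+X_j).$$

All three are asymptotic to $e^{58\tau}\xi_1\times\xi_2$ at $-\infty$. After a complex conjugation if necessary, they are therefore always positive. For $i<j$ put

$$A=P_i-P_j,\quad B=X_j-X_i,\quad J=y_l\cdot(y_j-y_i),\quad N=-y_l\cdot(y_i+y_j).$$

Direct differentiation gives

$$\begin{aligned}A'&=2(26+P_i+P_j)A+6J,\\
B'&=(49+P_l+P_i)B+X_iA,\\
J'&=\big(55+P_l+\tfrac12(P_i+P_j)\big)J+(3+\tfrac12N)A.\end{aligned} \tag{12}$$

The identity $\sum_lX_ly_l=0$, valid for any three plane vectors, yields

$$(X_i+X_j)N=2X_lP_l+BJ .$$

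Near $-\infty$, both $A$ and $J$ are asymptotic to $e^{58\tau}(|\xi_i|^2-|\xi_j|^2)>0$. Since $B=O(e^{116\tau})$, integrating its equation from $-\infty$ shows that $B>0$ there as well. While $A,B,J$ are positive, so is $N$, and then all three increase. They thus stay positive, and $P_1>P_2>P_3$ throughout.

It follows that

$$P_1+20\le(\log|y_1|)'\le P_1+38,$$

and that the direction of $y_1$ turns at speed at most $6$. So $y_1$ blows up at a time $\tau_*$, with $P_1\le1/(2(\tau_*-\tau))$. By (12), the ratio $(P_1-P_2)/P_1\le1$ has logarithmic derivative at least $2P_2-24$. Hence $P_2$ is integrable up to $\tau_*$. So is $|y_1|$, and therefore $y_2$ and $y_3$ converge. Finally, $|y_2^\perp|-|y_3^\perp|=(X_3-X_2)/|y_1|$ is positive, and it increases by (12).

(ii) The first claim follows from $(\log|x|)'\le25+P_1\le5+(\log|y_1|)'$.

For the second, write $x'=(25-153\Pi+\mathcal V)x$. Here $\Pi$ projects onto constant triples, and $\mathcal V$ is block diagonal with $0\le\mathcal V\le P_1$. Let $\mathbf e(\tau)$ be the unit vector with $\mathbf e\cdot x=x_1^\perp$. It satisfies $\mathcal V\mathbf e=\frac13P_1\mathbf e$. In the backward time $s=\tau_K-\tau$ solve

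$$d\Xi/ds=(\mathcal V-153\Pi)\Xi,\qquad\Xi(0)=\mathbf e(\tau_K).$$

Then $e^{25s}\,\Xi\cdot x$ is constant. With $\Xi_0=(1-\Pi)\Xi$, this gives

$$x_1^\perp(\tau_K)=e^{25\tau_K}\,\Xi_0(\infty)\cdot\zeta. \tag{13}$$

The limit exists because $\mathcal V$ is integrable at $\tau=-\infty$.

Let $\vartheta$ be the angle between $\Xi$ and $\mathbf e$. Since $P_1\le1/(2s)$,

$$\frac{d\vartheta}{ds}\le6+\frac{153}2+\frac23P_1\sin\vartheta\le83+\frac{\vartheta}{3s}.$$

Hence $\vartheta\le125s$, and $|(\mathcal V-\frac13P_1)\Xi|\le\min(42,P_1)|\Xi|$.

The angle $\tilde\vartheta$ between $\Xi$ and the zero-sum triples starts at $\sin^2\tilde\vartheta=1/3$. It obeys $d\tilde\vartheta/ds\le42-153\sin\tilde\vartheta\cos\tilde\vartheta$, so it never reaches $\pi/4$. Therefore

$$\frac{d}{ds}\log|\Xi_0|\ge-\sqrt2\min(42,P_1).$$

The right side is integrable over $\tau\in(-\infty,\tau_*)$. Given $\xi$, the quantity (13) is thus a Gaussian variable whose variance is bounded below independently of $K\ge1$. The Borel–Cantelli lemma along $K=2^i$ finishes the proof. ∎

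We can now carry the winning pair to finite amplitude. Fix a large $K$, and let $t_K$ be the time corresponding to $\tau_K$. Constants below are independent of $K$ unless marked otherwise. Choose $A_0$ exceeding $\sup|\bar y_2|+1$. As long as $|y_2|,|y_3|\le A_0$, $|x|\le n^{-1/40}|y_1|$ and Lemma 3 applies, (10) gives

$$|y_1|'\ge(1-C\eta)|y_1|^3-C|y_1|,\qquad|x|'\le\big((1+C\eta)|y_1|^2+C\big)|x|,$$

$$|y_j|'\le2(|y_j|^2+|x|^2)|y_j|+C|y_1|\qquad(j=2,3).$$

Fix $\eta$ so small that, for large $K$, we have $|y_1|'\ge\frac12|y_1|^3$ and $(\log|x|)'\le1.01(\log|y_1|)'$. Since $|y_1|\le Cg^{-1/2}$, integration from $\tau_K$ gives

$$\begin{gathered}|x|\le C\nu|y_1|^{1.01},\qquad\int d\tau\le\frac CK,\\
\int|y_1|^{1.01}d\tau\le CK^{-0.49},\qquad\int|y_1|^2d\tau\le C\log\frac1g.\end{gathered} \tag{14}$$

Because $\frac1{29}-\frac1{400}>\frac1{40}$, these bounds strictly improve every assumption just made except $p\le\eta$. They therefore hold up to the first time $t_\eta$ at which $p=\eta$. From $t_K$ until any bounded time after $t_\eta$ we have

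$$|b_2|+|b_3|\le C\sqrt g,\qquad|a|\le C\nu g^{-0.005}\le n^{-1/40},\qquad\mu\le C\log n/n. \tag{15}$$

After $t_\eta$ the solution follows (7) with $\mathcal J=\{1\}$ and $a_1=0$, starting from $|b_1|^2=\eta$ and $S=\frac14I+O(\eta)$. This limit solution tends to the plateau, because the other states in Lemma 1 are excluded:

- The states with $\operatorname{tr}Q\le1/3$ have higher energy than the initial state.
- The state $b_1=0$, $S=I/4$ cannot be approached, since $b_1\cdot S^{-1}b_1$ has logarithmic derivative $3p_1>0$.
- Near the state with $S=0$ and $p_1=2/3$, the positive background power perpendicular to $b_1$ grows at a rate close to $2/3$.

The energy then holds the solution near the plateau. By Lemma 1 the plateau states minimize $E_\infty$ over all $(b_1,S)$ with $a_1=0$. Put

$$d=|a|+|b_2|+|b_3| .$$

When $\mu=o(1)$ we have $E=E_\infty(b_1,S)+O(d)+o(1)$. Given a small $\delta>0$, we can therefore fix $\ell$ and $\eta'\le\delta$ with the following property. From $t_1=t_\eta+\ell$ on, $(b_1,S)$ stays within $\delta$ of the plateau as long as $d\le\eta'$ and $\mu=o(1)$. Moreover,

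$$E(t)\le-\tfrac5{14}+o(1)\qquad\text{whenever }t-t_\eta\to\infty. \tag{16}$$

At such times the distance to the plateau is $o(1)$ if $d$ and $\mu$ are $o(1)$.

To resolve the motion near the plateau we use, for $t\ge t_K$, the moving frame $e=b_1/|b_1|$, $e_\perp$. Put

$$\lambda=e_\perp\cdot He_\perp,\quad\lambda_\parallel=e\cdot He,\quad H_\times=e\cdot He_\perp,\quad m=e_\perp\cdot a_1 .$$

Write the equation for any column of any $Z_j$ as $\dot{\mathbf c}=H\mathbf c+\mathbf r$, with $\mathbf c=ue+ve_\perp$. Then

$$\dot v=\lambda v+e_\perp\cdot\mathbf r-\chi u,\qquad\dot u=\lambda_\parallel u+(2H_\times+\chi)v+e\cdot\mathbf r, \tag{17}$$

where $\chi=e_\perp\cdot(\dot b_1-Hb_1)/|b_1|=O(g+|m||a|)$. For $\mathbf c=a_1$ this reads

$$\dot m=(\lambda+\tfrac12p_1+m^2)m+O(g|a|). \tag{18}$$

Let $U$ and $V$ be the vectors formed by the components $u$ and $v$ of all background columns. Both on $[t_K,t_1]$ and near the plateau, $|V|$ is bounded above and below, and

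$$\dot V=\lambda V+O(g+|m||a|+\mu) \tag{19}$$

in the Euclidean norm. Near the plateau, $\lambda$ and $H_\times$ are $O(\delta)$ and $\lambda_\parallel=-\frac67+O(\delta)$. Also $H_\times=-2U\cdot V+O(|m|+p_2+p_3)$, and the term $-2U\cdot V$ only adds damping to $U$. Hence

$$\frac{d|U|}{dt}\le-\tfrac12|U|+C(g+|m|+p_2+p_3+\mu). \tag{20}$$

Finally, since $e\cdot Me_\perp=O(|U|)$, we have for $j\le3$

$$e_\perp^TF_j=\big\langle\big(|W|^2+e_\perp\cdot\Phi(M)e_\perp\big)(e_\perp\cdot W)(\varphi_j,\psi_j)\big\rangle+O(|U|). \tag{21}$$

We first treat case (b), $g\log n\to0$, in which the variable $m$ wins the race. By (14), (15) and (19), the integral of $\lambda$ over any subinterval of $[t_K,t_1]$ is bounded. For $K$ as in Lemma 4(ii), equations (18) and (14) give

$$|m(t_1)|\ge c\Big(|m(t_K)|-Cg\int_{t_K}^{t_1}|a|\,dt\Big)\ge c\nu\sqrt g\,\big(K^{-1/4}-CK^{-0.49}-o(1)\big).$$

Fix such a $K$ large enough that $|m(t_1)|\ge c_K\nu\sqrt g$. By (15), at $t_1$ we have $|m|\ge1/n$ and $|m|>g^{2/3}|a|$.

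Let $t_2$ be the first later time at which $d=\eta'$ or $\max_{j\ge2}p_j=1/\log n$. Let $\tilde a$ collect the components of $a$ other than $m$. Near the plateau, $\lambda_\parallel+\frac32p_1=O(\delta)$ and $H\le C\delta$. Thus, on $[t_1,t_2]$ and for small $\delta$,

$$\frac{d|\tilde a|}{dt}\le C\delta(|\tilde a|+|m|),\qquad\frac{d|m|}{dt}\ge\tfrac14|m|\quad\text{if }|m|\ge g^{2/3}|\tilde a|. \tag{22}$$

The constant here does not depend on $\delta$, and the second inequality uses $\frac12p_1=\frac27+O(\delta)$. By (22) the condition $|m|\ge g^{2/3}|\tilde a|$ persists. Hence $t_2-t_1\le4\log n$ and $\int|m|\,dt\le4$.

The quantities $g$, $|m|$, $|\chi|$ and $\max_{j\ge2}p_j$ therefore have bounded integrals over $[t_1,t_2]$. So does $|U|$ by (20), and so does $\lambda$ on every subinterval by (19). The triangular system

$$\dot v=\lambda v,\qquad\dot u=\lambda_\parallel u+2H_\times v$$

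thus has a bounded propagator, and its response to a forcing $O(g)$ in $u$ is $O(g)$. By (21), the coupling term in the equations for $v$ with $j=2,3$ is $O\big(g(|m|+|U|+|Z_2|+|Z_3|)\big)$. Gronwall's inequality applied to (17) now gives

$$\max_{j\ge2}|Z_j|\le C\Big(\max_{j\ge2}|Z_j(t_1)|+g\Big)\le C(\sqrt g+n^{-1/40}).$$

So $\max_{j\ge2}p_j=o(1/\log n)$, and it is the condition $d=\eta'$ that holds at $t_2$.

By (22), $|\tilde a(t_2)|\le n^{-1/40+C\delta}+C\delta|m(t_2)|$. For small $\delta$, the value $m(t_2)$ is therefore bounded away from zero. Also $t_2-t_\eta\to\infty$, because $|a|$ grows at a bounded rate. The limiting state at $t_2$ thus has $\det Z_1\ne0$ and, by (16), $E_\infty\le-5/14$. Either it is stationary, or its energy falls strictly below $-5/14$ under (7). In both cases Lemma 1 shows that it tends to the stripes, and Lemma 2 proves (b).

We turn to case (a), $g\log n\to\infty$, in which a second standing wave wins. During any time $O(1/g)$ after $t_\eta$, the quantities $|a|$ and $\mu$ grow only by a factor $n^{o(1)}$. By (15) they remain smaller than every power of $g$. We eliminate $\lambda$ by introducing

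$$\varpi=\frac1{|V|^2}\sum_{j\ge4}|Z_j^Te_\perp|^2\,\delta_{k_j},\qquad w_j=\sqrt{\frac3{14g}}\;\frac{e_\perp\cdot b_j}{|V|}\quad(j=2,3).$$

At $t_K$, Lemma 3 shows that $\varpi$ tends to the uniform distribution and that $w_j\to(2/\sqrt7)\,\bar y_j^\perp(\tau_K)$. By (14), (15), (17) and (19), both $V/|V|$ and $w$ change by $O(K^{-0.49})+o(1)$ on $[t_K,t_1]$. The largest contribution to $\dot w$ is $O(\sqrt g\,|b_1|)$. Since $t_1$ does not depend on $K$, we may let $K\to\infty$. At $t_1$, therefore, $\varpi$ tends to the uniform distribution, and by Lemma 4(i) the limit of $w$ satisfies $|w_2|>|w_3|$.

Now use the slow time $g(t-t_1)$. While $w$ stays bounded, the damped equation for $u$ in (17) gives $|b_2|+|b_3|=O(\sqrt g)$, so $d=o(1)$. After an initial layer of duration $g^{-1/2}$, equations (16), (17) and (20) show that the distance to the plateau is $o(1)$, that $e\cdot b_j=o(\sqrt g)$ for $j=2,3$, and that $|U|=O(g)$. During the layer $\varpi$ and $w$ change by $o(1)$, because $\int|U|\,dt=O(1)$ there. Equations (4), (17) and (21) thus converge to

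$$\varpi'=-2(\Gamma-\bar\Gamma)\varpi,\qquad w_j'=(\bar\Gamma+w_j^2)w_j-\tfrac{64}7\sum_{l=2,3}\langle\Omega\psi_j\psi_l\rangle w_l, \tag{23}$$

where

$$\Omega=4\psi_1^2+3\int h_k^2\,d\varpi(k),\qquad\Gamma(k)=\tfrac{64}7\langle\Omega h_k^2\rangle,\qquad\bar\Gamma=\int\Gamma\,d\varpi .$$

The equation for $\varpi$ is closed and Lipschitz in total variation. Its solution is therefore unique, and so is invariant under the reflection that exchanges $k_2$ and $k_3$. Hence $\langle\Omega\psi_2^2\rangle=\langle\Omega\psi_3^2\rangle$, and

$$(w_2^2-w_3^2)'=2(\beta+w_2^2+w_3^2)(w_2^2-w_3^2),\qquad\beta=\bar\Gamma-\tfrac{64}7\langle\Omega\psi_2^2\rangle. \tag{24}$$

The decisive fact is that $\beta$ is positive however the background rearranges. By (5), and because $\iint\cos2(\alpha-\alpha')\,d\varpi\,d\varpi\ge0$,

$$\beta\ge\tfrac{64}7\Big(4\cdot\tfrac{27}{128}+3\cdot\tfrac{27}{32}-4\cdot\tfrac{41}{256}-3\cdot\tfrac{85}{128}\Big)=\tfrac{95}{14}.$$

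So $w_2^2-w_3^2$ stays positive and blows up in finite slow time. The ratio $(w_2^2-w_3^2)/w_2^2\le1$ has logarithmic derivative $2w_3^2+O(1)$. As in Lemma 4, both $w_3^2$ and $|w_2|$ are integrable up to the blow-up, and $w_3$ remains bounded.

Return to (4) at a time when $w_2^2$ equals a large constant $K$. Suppose that $d\le\eta'$, that $|w_2|$ increases, and that $|w_3|$ exceeds its bound in (23) by at most one. As long as this holds, (17) and (20) give

$$|b_2|+|U|\le C\sqrt g\,|w_2|,\qquad|b_3|\le C\sqrt g .$$

Equations (17), (19) and (21) then give

$$|w_2|'\ge\tfrac12|w_2|^3-C|w_2|,\qquad|w_3'|\le C|w_2| .$$

For large $K$, therefore, $|w_2|$ keeps increasing, the remaining slow time is $O(1/K)$, and $w_3$ changes by $O(K^{-1/2})$. Thus $d$ reaches $\eta'$ while $a$, $b_3$ and $\mu$ are still $o(1)$.

The limiting state at that time has two nonzero pairs, $a_1=a_2=0$, and $E_\infty\le-5/14$ by (16). It is not a plateau state, and (7) preserves $a_1=a_2=0$. By Lemma 1 it tends to the crystals (3). Lemma 2 proves (a) and completes the proof of the theorem. ∎

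In these amplitude equations, the coupling at which pinwheels become energetically optimal does not limit their selection. In the range (a) the selected crystal has energy at least $-2/5$, whereas stripes have energy $-1/2+O(g)$. The crystal prevails because it forms first, in the spirit of Ostwald's rule of stages [9]. The OD patches act twice. They favor sine over cosine modes, at rates $29$ and $25$, which makes the seed of the stripe instability as small as a power of $n$. They then let a second sine mode outgrow the background. The bound (b) shows that the coupling cannot be lowered beyond the order $1/\log n$.

The theorem takes the threshold limit before $n$ grows and makes no claim about Eq. (1) at fixed $r$, about backreaction, or about sustained noise. Couplings below $n^{-1/2}$, including $g=0$, are not treated; they do not affect the bounds on $g_c$. We have not computed the constants, and $\nu\propto(ng)^{-2/29}$ decreases slowly, so the result gives no quantitative prediction at the sizes simulated in [5,7]. It suggests measuring how the onset of pinwheel preservation in such simulations depends on system size close to threshold.

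**References**

[1] F. Wolf and T. Geisel, Nature **395**, 73 (1998).

[2] F. Wolf, Phys. Rev. Lett. **95**, 208701 (2005).

[3] M. Kaschube, M. Schnabel, and F. Wolf, New J. Phys. **10**, 015009 (2008); arXiv:0801.3651.

[4] H. Y. Lee, M. Yahyanejad, and M. Kardar, Proc. Natl. Acad. Sci. USA **100**, 16036 (2003).

[5] L. Reichl, S. Löwel, and F. Wolf, Phys. Rev. Lett. **102**, 208101 (2009); arXiv:0807.3809.

[6] L. Reichl, D. Heide, S. Löwel, J. C. Crowley, M. Kaschube, and F. Wolf, PLoS Comput. Biol. **8**, e1002466 (2012); arXiv:1102.3353.

[7] L. Reichl, D. Heide, S. Löwel, J. C. Crowley, M. Kaschube, and F. Wolf, PLoS Comput. Biol. **8**, e1002756 (2012); arXiv:1201.4726.

[8] Y. Kifer, Israel J. Math. **40**, 74 (1981); Y. Bakhtin, Probab. Theory Relat. Fields **150**, 1 (2011).

[9] W. Ostwald, Z. Phys. Chem. **22**, 289 (1897).
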